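# Target Assignment for Large Robot Teams: The Uniform Distribution Is Not the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $n$ robots and $n$ targets are drawn independently from one distribution on the unit square and are matched to minimize the total Euclidean distance. The uniform distribution gives the largest possible order of the expected distance, $\sqrt{n\log n}$. We ask whether it also gives the largest constant, and show that it does not. For all large $n$, some distribution depending on $n$ costs more by a fixed factor. No distribution costs more by a factor of $1.09$, and no distribution that stays fixed as $n\to\infty$ gains asymptotically.

The costlier distributions are small periodic ripples on the uniform density. We prove that the normalized distance converges for every smooth positive pattern of period about $n^{-\alpha}$, $0<\alpha<1/2$, and compute the second variation of the limit. Its sign changes at a critical exponent $\alpha_*\in(0,1/2)$ that does not depend on the pattern. Ripples of sufficiently small amplitude lower the cost if $\alpha<\alpha_*$ and raise it if $\alpha>\alpha_*$.

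## I. Introduction

This paper concerns the distance that a team of $n$ robots must be prepared to travel to occupy $n$ targets, when the only thing known is that robots and targets follow the same distribution $\mu$ on the unit square. Let $d_n(\mu)$ be the expected length of an optimal assignment, and let $\lambda$ be the uniform distribution.

Yu, Chung, and Voulgaris [1] measure their hierarchical and rendezvous strategies against this length. They use the estimate $d_n(\lambda)=\Theta(\sqrt{n\log n})$ of Ajtai, Komlós, and Tusnády [2], whose upper half Talagrand [3] extended to every $\mu$. From these two facts they observe, at the end of their Section V, that $\lambda$ appears to be one of the worst distributions. Their observation compares orders of growth. We ask the corresponding question about constants: is a distance budget computed for $\lambda$ valid, to leading order, for all distributions?

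The constant for $\lambda$ was found only recently. Armegioiu, Goldman, Grotto, and Trevisan [4] obtained it on the torus through a martingale problem indexed by scale and a Monge–Ampère equation. Huang, Wang, Wu, and Meng [5] treated the transport of a uniform sample to $\lambda$ on the square. For arbitrary $\mu$, Bobkov and Ledoux [6] proved $d_n(\mu)\le10\sqrt{n(1+\log n)}$, without optimizing the constant. For squared distances, the leading term was identified in [7] and is the same for all fixed positive Hölder densities [8]. None of these results compares $\sup_\mu d_n(\mu)$ with $d_n(\lambda)$ at the level of the constant.

We make three contributions. First, we show that $\sup_\mu d_n(\mu)\le(1+o(1))\sqrt{n\log n/8}$. Second, for every smooth positive periodic $\rho$ of mean one and every $\alpha\in(0,1/2)$, we determine the leading constant for the density $\rho(\lceil n^\alpha\rceil x)$ as the value of a variational problem. Third, and this is the main result, we show that small ripples switch from lowering the cost to raising it at a single exponent $\alpha_*$. It follows that

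$$1<\liminf_{n\to\infty}\ \sup_\mu\frac{d_n(\mu)}{d_n(\lambda)}\le\limsup_{n\to\infty}\ \sup_\mu\frac{d_n(\mu)}{d_n(\lambda)}\le\sqrt{\frac{3\pi}8}<1.09. \tag{1}$$

The scale martingale, its duality, the Monge–Ampère profile, and the use of sharp Lipschitz truncation all come from [4]. We rebuild them in physical space, where a varying density can be included. The new elements are a homogenization step at one intermediate scale and the analysis of its effect on the cost.

Section II collects tools and Section III states the problem. Sections IV–VI contain the three contributions, and Section VII discusses what remains open.

## II. Preliminaries

Let $Q=[0,1]^2$ and $\mathbb T=\mathbb R^2/\mathbb Z^2$. The Euclidean norm is $|\cdot|$, and $z^\perp$ is $z$ rotated counterclockwise by a right angle. The letter $e$ denotes a point of the unit circle, and $\langle\cdot\rangle$ is the average over $e$. Constants $C$ may change from line to line and never depend on $n$. We set
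$$\Lambda_n=\sqrt{n\log n/(2\pi)}.$$

### A. Duality for Linear Assignment

**Theorem 1 (Kantorovich–Rubinstein; see [6]).** *If $\eta=\sum_{i=1}^n(\delta_{x_i}-\delta_{y_i})$, then $\min_\sigma\sum_i|x_i-y_{\sigma(i)}|=\max_f\int f\,d\eta$, where $\sigma$ ranges over permutations and $f$ over $1$-Lipschitz functions.*

We also use the fact that a Lipschitz function on a subset of the plane extends to the plane with the same constant.

### B. Lipschitz Truncation

The next lemma is a scalar form of Müller's truncation theorem [9].

**Lemma 2.** *Let $f\in C^1(Q)$, $h=(|\nabla f|-1)_+$, and $\delta=\|h\|_{L^2(Q)}$. Some $1$-Lipschitz $\tilde f$ satisfies $\|\nabla\tilde f-\nabla f\|_{L^2(Q)}\le C(\delta^{1/4}+\delta)$.*

*Proof.* Take $\tilde f=f$ if $\delta=0$ and $\tilde f=0$ if $\delta>1$. Otherwise put $\gamma=\delta^{1/4}$. Extend $h$ by zero, let $h^*$ be its Hardy–Littlewood maximal function, and let $G=\{x\in Q:h^*(x)\le\gamma^3\}$. The maximal inequality gives $|Q\setminus G|\le C\gamma^2$.

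Let $x,y\in G$ be at distance $d$. Let $U$ be the part of $Q$ within $\gamma d/2$ of their midpoint, so that $|U|\ge\gamma^2d^2/C$. Integrating along segments from $x$,
$$\frac1{|U|}\int_U|f(x)-f(z)|\,dz\le\frac{(1+\gamma)d}2+\frac C{\gamma^2}\int_{|z-x|\le d}\frac{h(z)}{|z-x|}\,dz\le\Big(\frac12+C\gamma\Big)d,$$
because the last integral is at most $Cd\,h^*(x)$. The same holds for $y$, so $f$ is $(1+C\gamma)$-Lipschitz on $G$. Extend $f|_G$ and divide by $1+C\gamma$ to obtain $\tilde f$. The gradients differ by at most $C\gamma$ almost everywhere on $G$, and by at most $2+h$ elsewhere. ∎

### C. Diffusions on an Interval

**Theorem 3 ([10, Section V.54]).** *Let a diffusion on an open interval have generator $u\mapsto\nu^{-1}(u'/\sigma)'$, with $\nu,\sigma$ smooth and positive. Suppose that $\nu$ is integrable and that $\sigma$ is integrable at neither end. Then, from any starting point, the law of the diffusion converges in total variation to the probability with density proportional to $\nu$.*

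## III. Target Assignment under an Unknown Distribution

Let the robot locations $x_1,\dots,x_n$ and the target locations $y_1,\dots,y_n$ be independent with law $\mu$ on $Q$. As in [1], robots are points and collisions are ignored. The least total distance is then
$$D_n^*=\min_\sigma\sum_{i=1}^n|x_i-y_{\sigma(i)}|,\qquad d_n(\mu):=\mathbf E[D_n^*].$$
For fixed communication and sensing radii, the rendezvous strategy of [1] attains $D_n^*$ up to an overhead independent of $n$. We therefore study $D_n^*$ itself.

**Problem 1 (Worst-Case Distribution).** *Decide whether $\sup_\mu d_n(\mu)=(1+o(1))\,d_n(\lambda)$, where the supremum is over all probability measures on $Q$.*

The supremum is taken for each $n$, so the competing distribution may depend on the size of the team.

*Periodic distributions.* A *pattern* is a smooth positive function $\rho$ on $\mathbb T$ with integral one. Given $\alpha\in(0,1/2)$, put $m=\lceil n^\alpha\rceil$ and let $\mu_n^{\rho,\alpha}$ have density $\rho(mx)$ on $Q$. For example, $\rho(y)=1+\varepsilon\cos(2\pi y_1)$ gives $m$ parallel stripes.

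## IV. A Distance Guarantee for Arbitrary Distributions

We first split the imbalance $\eta$ of Theorem 1 by scale. Fix a smooth nonincreasing $\chi$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Let $\ell_s=n^{-s/2}$. For an interval $I=(s,s']\subset(0,1]$ and a smooth scalar or vector function $a$ on the circle, define
$$\chi_I(r)=\chi(r/\ell_s)-\chi(r/\ell_{s'}),\qquad k_{I,a}(z)=\frac{\chi_I(|z|)\,a(z/|z|)}{2\pi|z|},\qquad W_n[I,a]=\frac{k_{I,a}*\eta}{\Lambda_n}.$$
The choice $I=(0,1]$, $a(e)=e$ gives a vector field that we call $Z_n$. It is a truncated version of the electrostatic flow used in [7].

**Lemma 4.** *Uniformly in $\mu$, we have $\mathbf E\int_{\mathbb R^2}|Z_n|^2\le1+o(1)$ and*
$$\frac{d_n(\mu)}{\Lambda_n}=\mathbf E\sup_{f\ 1\text{-Lipschitz}}\int_Q\nabla f\cdot Z_n+o(1). \tag{2}$$

*Proof.* Write $k$ for the kernel of $Z_n$. It is supported on $\ell_1\le|z|\le2$ and bounded by $1/(2\pi|z|)$. By independence,
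$$\mathbf E|Z_n(x)|^2\le\frac{4\pi}{\log n}\int|k(x-z)|^2\,d\mu(z).$$
Integration over $x$ gives the first claim. Integration over the points farther than $\delta$ from $Q$ gives at most $2\log(2/\delta)/\log n$. Since $Z_n$ vanishes outside $[-2,3]^2$, Cauchy–Schwarz with $\delta=1/\log n$ yields $\mathbf E\int_{\mathbb R^2\setminus Q}|Z_n|=o(1)$.

Next, $\operatorname{div}k=\beta_{\ell_1}-\beta_1$, where $\beta_\ell(z)=-\chi'(|z|/\ell)/(2\pi\ell|z|)$ is a probability density supported on $|z|\le2\ell$. For every $1$-Lipschitz $f$ with $f(0)=0$,
$$\int f\,d\eta=-\Lambda_n\int\nabla f\cdot Z_n+\int(f-f*\beta_{\ell_1})\,d\eta+\int f\,(\beta_1*\eta).$$
In absolute value, the second term is at most $4\sqrt n$. The third is at most $C\int|\beta_1*\eta|$, which has expectation $O(\sqrt n)$. Theorem 1 now gives (2). ∎

**Theorem 5.** *As $n\to\infty$, $\ \sup_\mu d_n(\mu)\le(\sqrt\pi/2+o(1))\Lambda_n=(1+o(1))\sqrt{n\log n/8}$.*

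*Proof.* The vector $Z_n(x)$ is a sum of $n$ independent centered vectors, each of length at most $C/\sqrt{\log n}$. Let $G$ be a centered Gaussian vector with the same covariance, and let $\sigma^2(x)=\mathbf E|Z_n(x)|^2$. The function $\sqrt{|z|^2+\delta^2}$ has third derivatives bounded by $C/\delta^2$. Replacing the summands by Gaussian ones, one at a time, gives
$$\mathbf E|Z_n(x)|\le\mathbf E|G|+\delta+\frac{C\sigma^2(x)}{\delta^2\sqrt{\log n}}.$$
The quantity $\mathbf E|G|$ is a symmetric concave function of the two eigenvalues of the covariance. For a given trace it is largest when they agree, so $\mathbf E|G|\le\frac{\sqrt\pi}2\sigma(x)$. Take $\delta=(\log n)^{-1/6}$, integrate over $Q$, and apply Cauchy–Schwarz and Lemma 4. ∎

## V. Optimal Distance for Periodic Distributions

In this section $\rho$ and $\alpha$ are fixed, $\mu=\mu_n^{\rho,\alpha}$, and $s_0=2\alpha$. Thus $1/m$ is comparable to $\ell_{s_0}$.

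### A. The Limit Problem

Let $W$ be Gaussian white noise on the product of $[0,1]$ and the circle, with the uniform probability as its control measure. Let $\Theta$ be an independent uniform point of $\mathbb T$. We use the filtration that reveals $W$ in the order of $s\in[0,1]$ and reveals $\Theta$ at time $s_0$. Put $\omega_s=1$ for $s\le s_0$ and $\omega_s=\sqrt{\rho(\Theta)}$ for $s>s_0$, and define
$$W[I,a]=\int_I\!\int\omega_s\,a(e)\,W(ds,de),\qquad Z=W[(0,1],e].$$

Let $\mathcal A$ be the space of square-integrable fields $ce+u(e)e^\perp$ on the circle with $c$ constant and $\langle u\rangle=0$. A *corrector* is a square-integrable random element of $H^1(\mathbb T)$ that depends only on $W$ up to time $s_0$. The counterpart of the space of gradients is
$$\mathcal G=\Big\{\int_0^1\!\!\int A_s(e)\,W(ds,de)+\nabla\varphi(\Theta)\Big\},$$
where $A$ is predictable, square-integrable, and $\mathcal A$-valued, and $\varphi$ is a corrector. The counterpart of the divergence-free fields is $\mathcal C=\{P^\perp:P\in\mathcal G\}$.

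**Lemma 6.** *The following two values agree:*
$$\kappa(\rho,\alpha):=\sup_{P\in\mathcal G,\ |P|\le1}\mathbf E[P\cdot Z]=\inf_{J\in Z+\mathcal C}\mathbf E|J|. \tag{3}$$

*Proof.* Apply Itô's representation before and after $s_0$. Every square-integrable random vector is an orthogonal sum of a constant, a stochastic integral, and a jump at $s_0$. Given $W$ up to $s_0$, the jump is a mean-zero function of $\Theta$.

The orthogonal complement of $\mathcal A$ is its rotation by a right angle. Likewise, mean-zero fields on $\mathbb T$ split into gradients and rotated gradients. Hence $L^2=\mathbb R^2\oplus\mathcal G\oplus\mathcal C$.

The set $\{|P|\le1\}$ is convex and weakly compact in $L^2$. By the minimax theorem, the supremum in (3) equals the infimum of $\mathbf E|J|$ over $Z+\mathbb R^2+\mathcal C$. The map $J(W,\Theta)\mapsto-J(-W,\Theta)$ fixes $Z$, preserves $\mathcal C$ and $\mathbf E|J|$, and reverses constants. Averaging $J$ with its image removes the constant without increasing $\mathbf E|J|$. ∎

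### B. Passing to the Limit

We now regard $x$ as a uniform point of $Q$, independent of the sample. The norms $\|\cdot\|_2$ and $\|\cdot\|_4$ refer to both sources of randomness. Since the density is bounded, expanding the fourth power gives, for any kernel $k$,
$$\|k*\eta\|_4^4\le C\Big(n\int|k|^2\Big)^2+Cn\int|k|^4. \tag{4}$$

**Lemma 7.** *Any finite family of variables $W_n[I,a](x)$ is bounded in $L^4$. Jointly with $mx\in\mathbb T$, it converges in law to the corresponding family $W[I,a]$ and $\Theta$.*

*Proof.* The moment bound follows from (4). By additivity in $I$, we may assume that the intervals are equal or disjoint and that each lies on one side of $s_0$. We may also take the functions $a$ to be scalar. Given $x$, the covariance of $W_n[I,a]$ and $W_n[I',a']$ is
$$\frac{4\pi}{\log n}\Big(\int_Q(k_{I,a}k_{I',a'})(x-z)\,\rho(mz)\,dz+O(1)\Big).$$
Split the integral into dyadic annuli $r\le|z-x|<2r$, each of which contributes $O(1)$. If $I$ and $I'$ are disjoint, only $O(1)$ annuli contribute.

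If $I=I'$, an annulus inside $Q$ on which $\chi_I=1$ contributes
$$\frac{\log2}{2\pi}\langle aa'\rangle+O\Big(\frac1{mr}\Big)\ \text{ if }mr\ge1,\qquad\frac{\log2}{2\pi}\langle aa'\rangle\rho(mx)+O(mr)\ \text{ if }mr<1.$$
These errors have bounded sum. For $x$ in a compact subset of the interior of $Q$, there are $|I|\log n/(2\log2)+O(1)$ such annuli and $O(1)$ other contributing annuli. Up to a uniform $o(1)$, the covariance is therefore $|I|\langle aa'\rangle$ before $s_0$ and $|I|\langle aa'\rangle\rho(mx)$ after $s_0$.

The independent summands are $O(1/\sqrt{\log n})$, so the central limit theorem applies conditionally on $x$, uniformly on such compact sets. Finally, $mx$ is uniform on $\mathbb T$ because $m$ is an integer. ∎

Call an element of $\mathcal G$ *elementary* if it is a finite sum of terms of the forms
$$\xi\,W[(s,s'],A]\qquad\text{and}\qquad\xi\,\nabla\varphi(\Theta).$$
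Here $A\in\mathcal A$ and $\varphi$ are smooth and deterministic, and $\xi$ is a smooth bounded function, with bounded derivatives, of finitely many variables. In the first form these variables are $W[I,a]$ with $I\subset(0,s]$, and also $\Theta$ if $s\ge s_0$. In the second form they are $W[I,a]$ with $I\subset(0,s_0]$.

Elementary elements are dense in $\mathcal G$. Indeed, simple predictable processes are dense, the listed variables generate the relevant $\sigma$-fields, and $\omega$ is predictable and bounded above and below.

**Lemma 8.** *For every elementary $P$ there are smooth random functions $f_n$ with $\|f_n\|_2\to0$ such that $(\nabla f_n(x),Z_n(x))$ converges in law to $(P,Z)$, with uniformly integrable squares.*

*Proof.* In each coefficient $\xi$, replace $W[I,a]$ by $W_n[I,a](x)$ and $\Theta$ by $mx$. Call the result $\xi_n(x)$. If $I\subset(0,s]$, then $|\nabla k_{I,a}(z)|\le C|z|^{-2}\mathbf 1_{|z|\ge\ell_s}$. Since $n\ell_s^2\ge1$, (4) gives
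$$\|\nabla W_n[I,a]\|_4\le\frac C{\ell_s\sqrt{\log n}}. \tag{5}$$

For a term of the second form, use the function $\xi_n(x)\varphi(mx)/m$. By (5), its gradient is $\xi_n(x)\nabla\varphi(mx)+o(1)$ in $L^2$.

For a term of the first form, let $I=(s,s']$. Write $A=ce+u'e^\perp$, where $u'$ is the angular derivative of a smooth function $u$ on the circle, and set
$$2\pi V(z)=-c\int_{|z|}^\infty\frac{\chi_I(r)}r\,dr+u(z/|z|)\,\chi_I(|z|).$$
Then $\nabla V-k_{I,A}=u\,\chi_I'\,e/(2\pi)$ has squared integral $O(1)$. Also, $V$ is supported on $|z|\le2\ell_s$, where $|V|\le C\log(4\ell_s/|z|)$. Thus $V_n=V*\eta/\Lambda_n$ satisfies
$$\|V_n\|_4\le\frac{C\ell_s}{\sqrt{\log n}},\qquad\|\nabla V_n-W_n[I,A]\|_2\to0.$$
We have $\|\nabla\xi_n\|_4\le C/\ell_s$, by (5) and because $m\le C/\ell_s$ whenever $\xi$ depends on $\Theta$. Hence $\nabla(\xi_nV_n)=\xi_nW_n[I,A]+o(1)$ in $L^2$.

Let $f_n$ be the sum of the functions chosen for the terms of $P$, and apply Lemma 7. ∎

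**Theorem 9.** *For every pattern $\rho$ and every $\alpha\in(0,1/2)$, $\ d_n(\mu_n^{\rho,\alpha})/\Lambda_n\to\kappa(\rho,\alpha)$.*

*Proof.* For the upper bound, let $P$ be elementary and take $f_n$ from Lemma 8. Let $\zeta$ be smooth with compact support in the interior of $Q$. Every Lipschitz $f$ satisfies $\int_Q\nabla f\cdot\nabla^\perp(\zeta f_n)=0$. By (2),
$$\limsup\frac{d_n}{\Lambda_n}\le\limsup\mathbf E\int_Q|Z_n+\nabla^\perp(\zeta f_n)|\le\mathbf E|Z+P^\perp|+\|P\|_2\,\|1-\zeta\|_{L^2(Q)}.$$
Let $\zeta\to1$ in $L^2(Q)$. Density of the elementary elements gives the infimum in (3).

For the lower bound, let $P\in\mathcal G$ satisfy $|P|\le1$. Choose an elementary $P'$ with $\|P-P'\|_2\le\delta\le1$, and let $f_n$ correspond to $P'$. Then $\limsup\mathbf E\int_Q(|\nabla f_n|-1)_+^2\le\delta^2$. Apply Lemma 2 to each realization of $f_n$ and use the resulting function in (2). The inequalities of Cauchy–Schwarz and Jensen give
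$$\liminf\frac{d_n}{\Lambda_n}\ge\mathbf E[P'\cdot Z]-C\delta^{1/4}.$$
Letting $\delta\to0$ gives the supremum in (3). ∎

## VI. Distributions Costlier than Uniform

We solve (3) for $\rho=1$ and then perturb the solution at time $s_0$.

### A. The Radial Profile

Radial functions of $p\in\mathbb R^2$ are also written as functions of $r=|p|$.

**Lemma 10.** *There is a continuous radial function $v$ on the closed unit disc, smooth and positive inside and zero on the boundary, such that $w=-v'$ increases from $0$ to $\infty$ and*
$$ww'=r/v^2. \tag{6}$$
*It satisfies $\kappa:=v(0)\ge\sqrt{2/3}$. The function $q=vw/r$ decreases strictly from $1$. The function $b=w^2q$ increases strictly from $0$ and stays below $3$. Moreover,*
$$\frac{dv}{dw}=-wqv,\qquad vw^3\le3,\qquad\frac1v\le C(1+w)^3. \tag{7}$$

*Proof.* First solve (6) with $v(0)=1$ and $w(0)=0$. In the variable $u=r^2$, the equation reads $dv/du=-\frac12(u^{-1}\int_0^uv^{-2})^{1/2}$. Picard iteration gives an analytic solution near $0$, which continues as long as $v>0$.

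From $v\le1$ we get $w\ge r$, and hence $v\le1-r^2/2$. Inserting this into (6) gives $w\ge r/\sqrt{1-r^2/2}$ and $v\le2\sqrt{1-r^2/2}-1$. So $v$ reaches zero at some $r_0\le\sqrt{3/2}$. Replace $v(r)$ by $v(r_0r)/r_0$. This preserves (6) and gives $\kappa=1/r_0$.

Now use $w$ as the independent variable. Equation (6) gives $dr/dw=qv$ and the identity in (7). With $h=1-q^2-b$, it also gives
$$w\frac{dq}{dw}=qh,\qquad w\frac{db}{dw}=b(h+2).$$
Near $0$ we have $q=1-w^2/4+O(w^4)$, so $-2<h<0$ for small $w>0$. At a first positive point with $h=0$ we would have $dh/dw=-2b/w<0$. At a first point with $h=-2$ we would have $dh/dw=4q^2/w>0$. Both are impossible, so $-2<h<0$ throughout. This proves the claims about $q$ and $b$.

Since $d\log v/dw\ge-w$ and $v\to0$, we have $w\to\infty$. The inequalities in (7) follow because $vw^3=br$ is increasing and less than $3$. ∎

The matrix $H=-D^2v$ has radial eigenvalue $1/(qv)$ and tangential eigenvalue $q/v$. Hence $\det H=v^{-2}$, and $-\nabla v$ is a diffeomorphism of the open disc onto the plane. For $\tau>0$ define
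$$\Phi_\tau(j)=\max_{|p|\le1}\big(p\cdot j+\sqrt\tau\,v(p)\big)\ \ge|j|.$$
This function is smooth. The maximizer satisfies $j=-\sqrt\tau\,\nabla v(p)$ and $p=\nabla\Phi_\tau(j)$. Evaluating $v$ and $b$ at the maximizer and using (7), we find
$$\partial_\tau\Phi_\tau=\frac v{2\sqrt\tau},\qquad\partial_\tau^2\Phi_\tau=\frac{v(b-1)}{4\tau^{3/2}}\le\frac\kappa{2\tau^{3/2}}. \tag{8}$$

**Remark.** The function $\Phi_1$ solves the profile equation (1.7) of [4] with exponent one. That paper reports the numerical value $0.8523$ for the constant. Our proofs do not use this value.

### B. Two Bounds on the Limit

Let $S=(vH)^{-1}$, which has determinant one. For $|p|<1$ put
$$A_p(e)=v(p)\,\frac{S(p)e}{e\cdot S(p)e},\qquad B_p(e)=H(p)A_p(e)=\frac e{e\cdot S(p)e}.$$
The identity $\langle(e\cdot Se)^{-1}\rangle=(\det S)^{-1/2}$ and its derivative in $S$ give
$$\langle A_pA_p^{\mathsf T}\rangle=\tfrac12v^2S,\qquad\langle A_p\cdot e\rangle=\langle A_p\cdot B_p\rangle=v. \tag{9}$$
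The radial component of $A_p$ is constant, and its tangential component is the angular derivative of $\frac v2\log(e\cdot Se)$. Thus $A_p\in\mathcal A$. The field $B_p-e$ is radial and its radial component has mean zero, so it is the rotation of an element of $\mathcal A$.

Consider the diffusion
$$dP_s=\frac1{\sqrt{1-s}}\int A_{P_s}(e)\,W(ds,de), \tag{10}$$
and set
$$M_s=\frac{v(P_s)}{\sqrt{1-s}},\qquad J_s=-\sqrt{1-s}\,\nabla v(P_s).$$

**Lemma 11.** *Start (10) at a time $s_1<1$ from a point of the open disc. Then $P_s$ stays in the open disc for $s<1$ and converges in $L^2$ as $s\to1$. On $[s_1,1)$, the processes $M_s$, $J_s$, and $P_s\cdot J_s+(1-s)M_s$ are martingales. Also, $dJ_s=\int B_{P_s}(e)\,W(ds,de)$ and $\mathbf E|J_s|^2\le C_s(1+|J_{s_1}|^2)$.*

*Proof.* The coefficients are smooth, so a strong solution exists until $P$ leaves the disc. In the time $t=-\log(1-s)$, its generator is
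$$Lu=\tfrac14v\operatorname{tr}(H^{-1}D^2u),$$
by (9). Clearly $Lv=-v/2$. Differentiating $\log\det H=-2\log v$ gives $L\nabla v=\nabla v/2$. By Itô's formula, $M$ and $J$ are local martingales, and $dJ$ is as stated.

The quadratic variation of $\log M$ grows at rate $b/2\le3/2$ in $t$. So $M$ cannot reach zero at a finite $t$, and $P$ stays in the disc. The same bound shows that $M$ is a martingale, and that $\sup_{s_1\le u\le s}M_{s_1}/M_u$ has moments of all orders, bounded independently of the starting point. With (7), this shows that $J$ is a square-integrable martingale satisfying the stated estimate.

By (9), the drift of $P_s\cdot J_s$ is $M_s\,ds$, which cancels the drift of $(1-s)M_s$. Finally, $P$ converges because it is a bounded martingale. ∎

From now on we start at $P_0=0$ and write $\tau=1-s_0$, $p=P_{s_0}$, and $j=J_{s_0}$. Lemma 11 gives
$$\mathbf E[p\cdot j]=\kappa s_0,\qquad\mathbf E[\Phi_\tau(j)]=\mathbf E[p\cdot j+\sqrt\tau\,v(p)]=\kappa. \tag{11}$$

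**Lemma 12.** *Let $\varphi,\psi$ be correctors with $|p+\nabla\varphi(\Theta)|<1$ almost surely. Then*
$$\mathbf E\Big[p\cdot j+\int_{\mathbb T}\sqrt{\tau\rho}\;v(p+\nabla\varphi)\Big]\le\kappa(\rho,\alpha)\le\mathbf E\int_{\mathbb T}\Phi_{\tau\rho}(j+\nabla^\perp\psi). \tag{12}$$

*Proof.* For the lower bound, restart (10) at time $s_0$ from $p+\nabla\varphi(\Theta)$. The terminal value $P_1$ lies in $\mathcal G$ and satisfies $|P_1|\le1$. By Itô's isometry and (9), $\mathbf E[P_1\cdot Z]=\mathbf E\int_0^1\omega_sM_s\,ds$. Since $M$ is a martingale on each side of $s_0$, this is the left side of (12).

For the upper bound, put $j'=j+\nabla^\perp\psi(\Theta)$. Restart (10) from the point $p'$ defined by $j'=-\sqrt{\tau\rho(\Theta)}\,\nabla v(p')$. For $s\ge s_0$ let $J'_s=\sqrt{\rho(\Theta)}\,J_s$, computed along the restarted process. For $0<\delta<\tau$, Lemma 11 and the property of $B_p-e$ noted above show that
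$$J'_{1-\delta}+W[(1-\delta,1],e]\in Z+\mathcal C.$$
The second summand has expected length at most $\sqrt\delta$. For the first, observe that
$$|J'_s|\le\Phi_{(1-s)\rho(\Theta)}(J'_s)=\sqrt{\rho(\Theta)}\,\big(P_s\cdot J_s+(1-s)M_s\big).$$
The right side is a martingale, so its expectation is $\mathbf E[\Phi_{\tau\rho(\Theta)}(j')]$. Let $\delta\to0$ and use (3). ∎

The next corollary recovers the uniform constant. It also shows, by a routine subdivision argument, that a costlier distribution has to depend on $n$.

**Corollary 13.** *We have $d_n(\lambda)/\Lambda_n\to\kappa$. For every fixed $\mu$, $\ \limsup d_n(\mu)/\Lambda_n\le\kappa$.*

*Proof.* For $\rho=1$ and $\varphi=\psi=0$, both sides of (12) equal $\kappa$ by (11). Theorem 9 gives the first claim.

For a finite measure $\nu$ of mass $|\nu|>0$, put $a(\nu)=\sqrt{|\nu|}\,\limsup d_n(\nu/|\nu|)/\Lambda_n$, and put $a(0)=0$. Consider a sample from a probability measure $\nu_1+\dots+\nu_k$. At an expected cost of $O(\sqrt n)$, we may assume that exactly $\lfloor n|\nu_i|\rfloor$ robots and as many targets come from each $\nu_i$. The corresponding parts of $\eta$ are independent and centered. By Theorem 1, the triangle inequality shows that $a$ is subadditive, and Jensen's inequality shows that it is monotone.

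If $\nu$ is carried by a square of area $A$, Theorem 5 and scaling give $a(\nu)\le\sqrt{A|\nu|}$. If $\nu$ is uniform on that square, then $a(\nu)=\kappa\sqrt{A|\nu|}$.

Fix $\delta>0$. By the Lebesgue decomposition, a fine enough grid allows us to write $\mu\le\nu_1+\nu_2+\nu_3$, where:

- $\nu_1$ is uniform on each grid square and has mass at most one;
- $\nu_2$ has mass at most $\delta$;
- $\nu_3$ has mass at most one and is carried by grid squares of total area at most $\delta$.

Summing over squares and using Cauchy–Schwarz gives $a(\mu)\le\kappa+2\sqrt\delta$. ∎

### C. The Effect of a Ripple

Define
$$R=\frac b{1+q},\qquad\Psi(\alpha)=\frac1\kappa\,\mathbf E\big[M_{2\alpha}\,R(|P_{2\alpha}|)\big],$$
where $P$ solves (10) from $P_0=0$. Neither function involves the pattern.

**Lemma 14.** *Let $g$ be smooth on $\mathbb T$ with mean zero, and let $\alpha\in(0,1/2)$. As $\varepsilon\to0$,*
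$$\frac{\kappa(1+\varepsilon g,\alpha)}\kappa=1+\frac{\varepsilon^2}8\,(1-2\alpha)\big(\Psi(\alpha)-1\big)\int_{\mathbb T}g^2+o(\varepsilon^2). \tag{13}$$

*Proof.* Let $\rho=1+\varepsilon g$. Below, $v$, $\nabla v$, and $H$ are evaluated at $p$ unless another argument is shown. Let $\varphi_p$ solve the cell problem $\operatorname{div}(H\nabla\varphi_p-\frac12g\nabla v)=0$ on $\mathbb T$. In terms of the Fourier coefficients of $g$,
$$\nabla\varphi_p(y)=\sum_{k\ne0}\hat g_k\,\frac{k\cdot\nabla v}{2\,k\cdot Hk}\,k\,\exp(2\pi i\,k\cdot y).$$
The field $\sqrt\tau\,(H\nabla\varphi_p-\frac12g\nabla v)$ has zero mean and zero divergence, so it equals $\nabla^\perp\psi_p$ for some $\psi_p$.

Fix $r_1<1$. We apply (12) with the correctors $\varepsilon\varphi_p$ and $\varepsilon\psi_p$ when $|p|\le r_1$, and with zero correctors otherwise. These are admissible for small $\varepsilon$.

Suppose that $|p|\le r_1$, and put $p'=p+\varepsilon\nabla\varphi_p$ and $j'=j+\varepsilon\nabla^\perp\psi_p$. Taylor's formula and Parseval's identity give
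$$\int_{\mathbb T}\sqrt\rho\;v(p')=v+\varepsilon^2\Gamma(p)+O(|\varepsilon|^3),\qquad\Gamma(p)=\frac18\sum_{k\ne0}|\hat g_k|^2\Big(\frac{(k\cdot\nabla v)^2}{k\cdot Hk}-v\Big).$$
By the choice of $\psi_p$, the vector $j'$ differs by $O(\varepsilon^2)$ from $-\sqrt{\tau\rho}\,\nabla v(p')$. At the latter point, $\Phi_{\tau\rho}$ has gradient $p'$. Therefore
$$\Phi_{\tau\rho}(j')=p'\cdot j'+\sqrt{\tau\rho}\;v(p')+O(\varepsilon^4).$$
Gradients and rotated gradients are orthogonal and have mean zero, so $\int_{\mathbb T}p'\cdot j'=p\cdot j$. Thus, uniformly for $|p|\le r_1$, the quantities inside the two expectations in (12) both equal
$$\Phi_\tau(j)+\varepsilon^2\sqrt\tau\,\Gamma(p)+O(|\varepsilon|^3).$$

Suppose that $|p|>r_1$. The left quantity is at least $\Phi_\tau(j)-C\varepsilon^2$, since $v\le\kappa$. The right quantity is at most $\Phi_\tau(j)+C\varepsilon^2$, by (8) and $\int g=0$. Here $C$ does not depend on $r_1$.

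The function $\Gamma$ is bounded, because $(k\cdot\nabla v)^2/(k\cdot Hk)\le\nabla v\cdot H^{-1}\nabla v=bv$. Letting $\varepsilon\to0$ and then $r_1\to1$, and using (11), we obtain
$$\kappa(1+\varepsilon g,\alpha)=\kappa+\varepsilon^2\sqrt\tau\,\mathbf E[\Gamma(p)]+o(\varepsilon^2).$$

The law of $p$ is invariant under rotations. If $\theta$ is the angle between $k$ and $p$, then
$$\frac{(k\cdot\nabla v)^2}{k\cdot Hk}=\frac{vb\cos^2\theta}{\cos^2\theta+q^2\sin^2\theta},$$
whose average over $\theta$ is $vb/(1+q)=vR$. Since $\sqrt\tau\,v(p)=\tau M_{s_0}$ and $\mathbf E[M_{s_0}]=\kappa$, (13) follows. ∎

It remains to find the sign of $\Psi-1$.

**Lemma 15.** *The function $\Psi$ is continuous and strictly increasing on $(0,1/2)$. It tends to $0$ as $\alpha\to0$, and to a limit greater than $1$ as $\alpha\to1/2$.*

*Proof.* Change measure by the martingale $M_s/\kappa$, and use the time $t=-\log(1-s)$. By Girsanov's theorem, the radius $r_t=|P_s|$ becomes a diffusion with generator
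$$\frac{v^2}4\Big(qu''+\frac{u'}{qr}\Big)-\frac{vqw}2\,u'=\frac v{4r}\,(v^2w\,u')'.$$
Under the new measure, $\Psi(\alpha)$ is the mean of $R(r_t)$ at $t=-\log(1-2\alpha)$. By Lemma 10, $R$ is bounded, continuous, and strictly increasing, with $R(0)=0$. This gives continuity and the limit at $0$.

The planar diffusion is nondegenerate inside the disc, so $r_\delta>0$ almost surely for $\delta>0$. Run two independent radial processes from $0$ and from $r>0$, and merge them when they meet. They remain ordered, and with positive probability they stay on opposite sides of $r/2$ up to time $t$. So the mean of $R(r_t)$ is strictly larger from $r$ than from $0$. The Markov property at time $\delta$ now gives strict monotonicity.

Apply Theorem 3 with $\sigma=1/(v^2w)$ and $\nu=4r/v$. By (6),
$$\sigma\,dr=\frac{dw}r,\qquad\nu\,dr=4vw\,dw.$$
The first measure is infinite at both ends, since $r\sim\kappa w$ near $0$ and $w\to\infty$ as $r\to1$. The second is finite by (7). Hence the law of $r_t$ converges to the probability $\Pi$ proportional to $vw\,dw$.

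The mean of $b$ under $\Pi$ can be computed exactly. By (7) and an integration by parts,
$$\int_0^\infty b\,vw\,dw=-\int_0^\infty w^2\,\frac{dv}{dw}\,dw=2\int_0^\infty vw\,dw.$$
The boundary term vanishes because $w^2v\le3/w$. Thus $\int b\,d\Pi=2$. Since $q<1$ for $r>0$,
$$\lim_{\alpha\to1/2}\Psi(\alpha)=\int\frac b{1+q}\,d\Pi>\frac12\int b\,d\Pi=1.\qquad∎$$

We can now answer Problem 1.

**Theorem 16.** *There is a number $\alpha_*\in(0,1/2)$ with the following property. Let $g$ be any nonzero smooth function on $\mathbb T$ with mean zero, and let $\alpha\in(0,1/2)$ differ from $\alpha_*$. Let $\mu_n$ have density $1+\varepsilon g(\lceil n^\alpha\rceil x)$ on $Q$. There is $\varepsilon_0=\varepsilon_0(g,\alpha)>0$ such that, for $0<|\varepsilon|<\varepsilon_0$, the limit*
$$\lim_{n\to\infty}\frac{d_n(\mu_n)}{d_n(\lambda)}$$
*exists, is less than $1$ if $\alpha<\alpha_*$, and is greater than $1$ if $\alpha>\alpha_*$.*

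*Proof.* By Lemma 15, the equation $\Psi(\alpha_*)=1$ has exactly one solution. By Theorem 9 and Corollary 13, the limit equals $\kappa(1+\varepsilon g,\alpha)/\kappa$. Apply Lemma 14. ∎

**Corollary 17.** *The inequalities (1) hold. In particular, the answer to Problem 1 is negative.*

*Proof.* For the lower bound, take $g(y)=\cos(2\pi y_1)$ and $\alpha\in(\alpha_*,1/2)$ in Theorem 16. For the upper bound, Theorem 5 and Corollary 13 give $\sqrt\pi/(2\kappa)$, and $\kappa\ge\sqrt{2/3}$ by Lemma 10. ∎

**Remark.** Equation (8) suggests an interpretation. The quantity $\Phi_{\tau\rho}(j)$ is the local cost at density $\rho$ when the coarser scales send a flow $j$ through the location. Without such a flow the cost is proportional to $\sqrt\rho$, which is concave, so an uneven density saves distance. Under a strong flow we have $b>1$, and the cost is convex in $\rho$. Rerouting the flow within each period replaces $b$ by $b/(1+q)$. Lemma 15 shows that, for fine enough ripples, the convex effect prevails even after rerouting.

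## VII. Conclusion and Discussions

Among distributions fixed in advance, the uniform one has the largest leading constant. For each large team size, however, a faintly striped distribution is worse by a fixed factor. A budget of $(1+o(1))\sqrt{n\log n/8}$ for the expected total distance covers all distributions. Three questions remain.

*Size of the effect.* We have not computed $\alpha_*$ or the gain in Theorem 16. The gain may be very small, and the proofs give no estimate of the team size at which it appears. With the numerical value of $\kappa$ from [4], the upper bound $\sqrt\pi/(2\kappa)$ on the ratio is about $1.04$.

*The worst distribution.* The exact asymptotics of $\sup_\mu d_n(\mu)$ are open. Theorem 9 applies to smooth positive patterns of any amplitude, but we compare them with $\lambda$ only at small amplitude. Patterns nested at several scales may be costlier still.

*Other norms.* Theorem 16 concerns Euclidean distance, and rotational symmetry is what makes $\alpha_*$ independent of the pattern. For robots restricted to horizontal and vertical motion, the answer may depend on the orientation of the stripes.
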